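\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\pr}{P}
\DeclareMathOperator{\epn}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\rct}{\pi_{\mathrm{RCT}}}

\begin{document}
\begin{center}
{\LARGE\bf Sharp Asymptotic Power Bounds for Hybrid Control Studies with Unknown Null Interactions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}

External controls may agree with randomized controls in some respects and not in others. A recent g-computation method exploits partial agreement by selecting the source-by-covariate interactions that are null, but its theory does not control type I error against small interactions. We determine how much power can be gained under uniform type I error control, assuming that the non-null interactions lie in one of several prespecified sets. In the Gaussian limit of the problem their magnitudes are arbitrary, and we find the exact form of the most powerful test at a design effect. For bounded, regular data, its g-computation version is asymptotically valid under misspecified working models. At the design effect and fixed interactions, it attains the local asymptotic power bound for all uniformly valid tests if the mean models for the randomized arms are correct. In the Gaussian limit, a single covering number decides whether power can be gained. If at most $s$ of $J$ strata are non-exchangeable, a gain under full exchangeability is possible exactly when $s<J$, and a gain in worst-case power exactly when $s<J/2$. For balanced strata in the Gaussian limit, we obtain the exact limits of both optimal powers as $J\to\infty$ with $s/\sqrt J\to c$. They move from full pooling at $c=0$ to no gain at $c=\infty$.

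\section{Introduction}

A hybrid control study supplements the control arm of a randomized controlled trial (RCT) with patients from an outside source. Its purpose is to reach a conclusion with fewer randomized patients. Because randomization does not protect the added data, a confirmatory analysis must keep its type I error under control for every difference between the sources that is considered possible.

External data can be discounted through a prior \cite{ic00}, or used efficiently when specified conditional features are shared by the sources \cite{li23,xu26}. Other methods try to learn what is shared. Selective borrowing looks for comparable subjects \cite{g25}. The g-computation method with variable selection (GC-VS) studied by Zhang, Han and Zhang \cite{z26} looks for null source-by-covariate interactions in an outcome regression model. Those authors prove that GC-VS is consistent and has an oracle property even if the model is misspecified. They ask whether it still improves on the trial-only analysis under misspecification, and what happens when interactions shrink with the sample size. The second question matters for testing, because oracle properties do not hold uniformly \cite{lp08}.

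Uniform error control is well understood in two situations. If the discrepancy between sources is unrestricted, power typically cannot be gained \cite{k20}. If it lies in a known convex set, such as an interval, one can allow for the worst-case bias, and optimal one-sided tests are linear \cite{d94,ak21,kt26,c26}. Adaptation to an unknown bound has been studied for estimation \cite{yy26}. Unknown null interactions fit neither situation, because they describe a union of subspaces. For non-convex hypotheses, available tools include the union method developed for invalid instruments \cite{k22}, numerical approximation of least favorable distributions \cite{emw15}, and nearly optimal aggregation of pairwise tests \cite{gjn15}. Minimax rates are known for linear functionals of a sparse vector \cite{cl04,cct17}. Rates do not settle the present question, since borrowing changes only the constant in front of $n^{-1/2}$.

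In this article, we solve the testing problem when the non-null interactions are assumed to lie in one of several prespecified sets. There are three main results, each proved in the Gaussian limit of the problem. First, the most powerful test at a design effect is a soft-maximum test with at most one term per candidate set. Second, a covering number gives necessary and sufficient conditions for three kinds of power gain. For example, if an unknown strict majority of strata are exchangeable, some valid test beats the trial-only test at every effect above a chosen positive value, whatever the biases in the other strata. Third, for many balanced strata, we find the exact limits of the optimal power and the optimal worst-case power. For bounded, regular data and a fixed number of regression terms, the Gaussian bounds are attained by g-computation without assuming correct working models. No uniformly valid test can improve on them locally if the mean models for the randomized arms are correct.

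Section 2 describes the test, states the results and relates them to other methods. Section 3 evaluates the bounds numerically, and Section 4 discusses limitations. Proofs are collected in Appendix A.

\section{Methodology}

\subsection{Basic Notations}

We observe $n$ independent copies of $(Z,\bs X,A,Y)$. Here $Z$ indicates membership in the RCT, $\bs X$ contains baseline covariates, $A$ indicates the experimental treatment, and $Y$ is the outcome. Treatment is randomized when $Z=1$, and $A=0$ when $Z=0$. Let $\mu_a=\epn(Y|Z=1,A=a)$ and $\delta=g(\mu_1)-g(\mu_0)$, where $g$ is the identity, log or logit function. We test $\delta\le0$ at level $\alpha\in(0,1)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $z=\Phi^{-1}(1-\alpha)$.

Let $\bs B=\bs B(\bs X)$ be a vector of $J$ regression terms with $\bs B'\bs e=1$ for some constant vector $\bs e$. Examples are $(1,\bs X')'$, as in \cite{z26}, and a vector of stratum indicators. The working mean is $h(\bs B'\bs\beta)$, where $h$ is the identity, exponential or logistic function. It is fitted by solving $\sum_i\{Y_i-h(\bs B_i'\bs\beta)\}\bs B_i=\bs0$ separately in the experimental arm, the randomized control arm and the external group. The population solutions are $\bs\beta_1$, $\bs\beta_0$ and $\bs\beta_{\mathrm{EC}}$. The interactions are $\bs\gamma=\bs\beta_{\mathrm{EC}}-\bs\beta_0$, and $\cJ=\{j:\gamma_j\ne0\}$.

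The trial-only g-computation (GC-RCT) estimator $\widehat\delta$ replaces $\mu_a$ by the average of $h(\bs B_i'\widehat{\bs\beta}_a)$ over the RCT. Write $\bs\theta=(\delta,\bs\gamma)$, and let $\widehat{\bs\theta}$ be its unpenalized estimator. Whether or not the working models are correct, $\sqrt n(\widehat{\bs\theta}-\bs\theta)$ is asymptotically $N(\bs0,\Sigma)$ for a sandwich matrix $\Sigma$, whose first diagonal element we denote by $\sigma^2$.

The investigator specifies a nonempty family $\cS$ of subsets of $\{1,\dots,J\}$ and assumes that
\begin{equation}\label{pe}
\cJ\subset S\quad\text{for some unknown }S\in\cS.
\end{equation}
For example, the family of all sets of size $s$ says that at most $s$ interactions are non-null. Let $\Gamma$ be the set of vectors whose support is contained in a member of $\cS$.

Let $\cP_M$ be the set of distributions that satisfy \eqref{pe} and the boundedness and nondegeneracy conditions of Appendix A with constant $M$. These conditions do not require any working model to be correct. A sequence of tests $\varphi_n$ is \emph{uniformly valid} if
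$$
\limsup_{n\to\infty}\ \sup\{\epn_P\varphi_n:P\in\cP_M,\ \delta(P)\le0\}\le\alpha\qquad\text{for every }M.
$$

\subsection{The GC-SM Test}

Replacing $\sqrt n\,\widehat{\bs\theta}$ by its normal approximation gives the Gaussian model
\begin{equation}\label{gm}
\bs W=(T,\bs G)\sim N\{(d,\bs b),\Sigma\},\qquad d\in\mathbb R,\quad\bs b\in\Gamma,
\end{equation}
with $\Sigma$ known and positive definite. A possibly randomized test with power function $\pi(d,\bs b)$ is \emph{valid} if $\pi\le\alpha$ whenever $d\le0$ and $\bs b\in\Gamma$. The GC-RCT test rejects when $T>\sigma z$ and has power $\rct(d)=\Phi(d/\sigma-z)$. For a design effect $\eta>0$, define
$$
\Pi^*(\Sigma,\cS)=\sup\ \pi(\eta,\bs0),\qquad
\Pi_*(\Sigma,\cS)=\sup\ \inf_{d\ge\eta,\ \bs b\in\Gamma}\pi(d,\bs b),
$$
where the suprema are over valid tests. The first is the best power when all interactions happen to be null. The second is the best power that can be guaranteed when the study is planned. Clearly $\rct(\eta)\le\Pi_*\le\Pi^*$.

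The null hypothesis is the union over $S\in\cS$ of the convex sets $C_S=\{(d,\bs b):d\le0,\ b_j=0\text{ for }j\notin S\}$. The next result treats any finite union of closed convex sets.

\begin{prop}
Let $\bs W\sim N(\bs\vartheta,\Sigma)$ with $\Sigma$ known and positive definite. Let $C_1,\dots,C_m$ be nonempty closed convex sets, and let $\bs a\notin\bigcup_iC_i$. Consider testing $\bs\vartheta\in\bigcup_iC_i$ against $\bs\vartheta=\bs a$ at level $\alpha$.
\begin{description}
\item[(a)] A most powerful test exists and is unique almost everywhere. For some $\bs\vartheta_i\in C_i$ and $w_i\ge0$, not all zero, it rejects when
\begin{equation}\label{sm}
\bs a'\Sigma^{-1}\bs W>\log\sum_{i=1}^mw_i\exp(\bs\vartheta_i'\Sigma^{-1}\bs W).
\end{equation}
Its power function satisfies
\begin{equation}\label{kkt}
\sup_{C_i}\pi\le\alpha\ \text{ for all }i,\qquad\pi(\bs\vartheta_i)=\alpha\ \text{ whenever }w_i>0.
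\end{equation}
\item[(b)] Every test of the form \eqref{sm} has a log-concave power function. If it satisfies \eqref{kkt}, it is the most powerful test.
\end{description}
\end{prop}

Least favorable distributions \cite[Section 3.8]{lr05} and the convexity of regions like \eqref{sm} \cite{b55} are classical. The point of Proposition 1 is that a least favorable distribution has at most one support point in each convex set. The search over all tests is thus exactly finite-dimensional, and the level of a candidate can be checked by $m$ concave maximizations.

With $\bs a=(\eta,\bs0)$, the left side of \eqref{sm} is a multiple of the efficient fully pooled estimator. The right side is a soft maximum over the candidate models. Interactions that are only nearly null can also be handled in the Gaussian model, by replacing $b_j=0$ in $C_S$ with a bound on $|b_j|$.

For a set $K$ of interactions, the subscript $-K$ denotes deletion of those coordinates, and $\cS_K=\{S\setminus K:K\subset S\in\cS\}$. The g-computation soft-maximum (GC-SM) test has two steps.
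\begin{enumerate}
\item From the first $m_n$ observations, where $m_n\to\infty$ and $m_n/n\to0$, compute an estimate $\widetilde{\bs\gamma}$ and a sandwich estimate $\widetilde\Sigma$. Set $K=\{j:|\widetilde\gamma_j|>m_n^{-1/4}\}$.
\item Compute $\widehat{\bs\theta}$ from the other observations. Apply to $\sqrt n\,\widehat{\bs\theta}_{-K}$ the most powerful test \eqref{sm} for $(\widetilde\Sigma_{-K},\cS_K)$ and $\bs a=(\eta,\bs0)$. If $\cS_K$ has no members or $\widetilde\Sigma$ is not positive definite, use the GC-RCT test.
\end{enumerate}
Selection is used only to declare interactions non-null. An interaction that escapes selection is still allowed for in Step 2.

\subsection{Asymptotic Theory}

The next result shows that the Gaussian model describes both what can and what cannot be achieved in a hybrid control study. The number of terms $J$ is fixed.

\begin{prop}
For every $M$, the following statements hold.
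\begin{description}
\item[(a)] The GC-SM test is uniformly valid. Suppose $P_n\in\cP_M$ have a common $\bs\gamma$ with non-null set $\cJ$, and that $\sqrt n\,\delta(P_n)\to\eta$ and $\Sigma(P_n)\to\Sigma$. Then its power converges to $\Pi^*(\Sigma_{-\cJ},\cS_{\cJ})\ge\rct(\eta)$.
\item[(b)] There is a uniformly valid randomized test with power at least $\Pi_*\{\Sigma(P),\cS\}-o(1)$, uniformly over $P\in\cP_M$ with $\sqrt n\,\delta(P)\ge\eta$. Also, if $\pi$ is the power function of any valid test for $(\Sigma,\cS)$, some uniformly valid randomized test has power $\pi\{\sqrt n\,\bs\theta(P_n)\}+o(1)$ whenever $P_n\in\cP_M$ and $\Sigma(P_n)\to\Sigma$.
\item[(c)] Let $P_0\in\cP_M$ have $\delta=0$, interactions $\bs\gamma$ with non-null set $\cJ$, and covariance $\Sigma$. Suppose the working means are correct in both randomized arms under $P_0$. There is a smooth parametric submodel through $P_0$, indexed by $\bs\theta$, in which every uniformly valid test has power at most $\Pi^*(\Sigma_{-\cJ},\cS_{\cJ})+o(1)$ at $\bs\theta=(\eta/\sqrt n,\bs\gamma)$.

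If $\bs\gamma=\bs0$, then every subsequence has a further subsequence along which the power at $\bs\theta=(d,\bs b)/\sqrt n$ converges to the power function of a valid test in \eqref{gm}. In particular, the bound $\Pi_*$ in (b) cannot be improved near $P_0$.
\end{description}
\end{prop}

Parts (a) and (c) are a uniformly valid counterpart of the oracle property: one test attains the bound at every fixed $\bs\gamma\in\Gamma$. If $\cJ$ is a maximal member of $\cS$, then $\cS_{\cJ}=\{\emptyset\}$ and the bound is the power of an oracle that knows $\cJ$. The inequality in (a) holds under any misspecification. The extra condition in (c) always holds when $\bs X$ is a stratum label and $\bs B$ consists of its indicators.

\subsection{When Borrowing Increases Power}

Let $\bs v=\cov(\bs G,T)$ and $\mathcal D=\{j:v_j\ne0\}$. Define the \emph{covering number} $\kappa$ as the smallest $k\ge1$ such that $\mathcal D$ is contained in a union of $k$ members of $\cS$. Set $\kappa=\infty$ if there is no such $k$.

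\begin{prop}
In model \eqref{gm}, for every $\eta>0$:
\begin{description}
\item[(a)] $\Pi^*>\rct(\eta)$ if and only if $\kappa\ge2$.
\item[(b)] $\Pi_*>\rct(\eta)$ if and only if $\kappa\ge3$. In that case, some valid test has $\pi(d,\bs b)>\rct(d)$ for all $d\ge\eta$ and all $\bs b\in\Gamma$.
\item[(c)] There is a valid test with $\pi(d,\bs b)\ge\rct(d)$ for all $d>0$ and $\bs b\in\Gamma$, with strict inequality at some such point, if and only if $\kappa=\infty$.
\end{description}
\end{prop}

Part (c) is the usual impossibility result, extended to partial exchangeability. Improvement at every positive effect requires knowing in advance that a particular interaction in $\mathcal D$ is null. Part (b) shows that, when $\kappa\ge3$, the obstacle concerns only effects near zero. Any loss of power can be confined to effects below $\eta$, and $\eta$ may be as small as desired.

To interpret $\kappa$, suppose the working mean is correct in the randomized control arm. Appendix A shows that
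\begin{equation}\label{v}
\bs v\ \propto\ \big[\epn\{\dot h(\bs B'\bs\beta_0)\bs B\bs B'|Z=1\}\big]^{-1}\epn\{\bs B\var(Y|Z=1,A=0,\bs X)|Z=1\},
\end{equation}
where a dot denotes a derivative. Two cases are of particular interest.

For stratum indicators with positive outcome variances, every $v_j$ is nonzero. If at most $s\ge1$ strata are non-exchangeable, then $\kappa=\lceil J/s\rceil$. A gain under full exchangeability is possible exactly when $s<J$, and a guaranteed gain exactly when $s<J/2$. The latter resembles the majority rule for invalid instruments \cite{k16}, although here $\delta$ is identified without any such rule.

For $\bs B=(1,\bs X')'$ and a correct generalized linear model, the conditional variance is proportional to $\dot h$, so $\bs v\propto\bs e=(1,0,\dots,0)'$. Everything then depends on the source main effect $\gamma_1$. If some member of $\cS$ allows it to be non-null, then $\kappa=1$; otherwise $\kappa=\infty$. If $\gamma_1$ is unrestricted, even knowing that all other interactions are null gives no first-order gain. This is consistent with the simulations in \cite{z26}, where $\gamma_1$ is null in every setting that has any null interaction.

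\subsection{The Size of the Gain with Balanced Strata}

Let $\cS$ consist of all sets of size $s$, where $1\le s\le J$. We call the strata \emph{balanced} if, after rescaling the coordinates and choosing their signs,
\begin{equation}\label{bal}
\var(T)=1,\qquad\var(\bs G)=\mathbf I,\qquad\cov(T,G_j)=-\rho/\sqrt J,\qquad0<\rho<1.
\end{equation}
This holds for a linear working model when the strata have equal shares in each source and a common outcome variance. Put $\omega^2=1-\rho^2$. The fully pooled statistic $U=T+\rho J^{-1/2}\sum_jG_j$ is independent of $\bs G$, with mean $d+\rho J^{-1/2}\sum_jb_j$ and variance $\omega^2$.

For a measurable function $\chi$ and $\xi\sim N(0,1)$, define
\begin{gather*}
T_\chi=T+\rho J^{-1/2}\sum_j\chi(G_j),\qquad F_\chi(x)=\epn\chi(x+\xi),\\
V(\chi)=\omega^2+\rho^2\epn\{\xi-\chi(\xi)\}^2.
\end{gather*}
Thus $\chi=0$ gives GC-RCT and $\chi(y)=y$ gives full pooling.

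\begin{prop}
Assume \eqref{gm} and \eqref{bal}, with $\rho$, $\eta$ and $\alpha$ fixed, and let $c_J=s/\sqrt J$.
\begin{description}
\item[(a)] For every $J$ and $s$, the test attaining $\Pi^*$ rejects when
\begin{equation}\label{es}
\frac{\eta-\rho c_Jt}{\omega^2}\,U-\log\sum_{|S|=s}\exp\Big(t\sum_{j\in S}G_j\Big)>k
\end{equation}
for some $0<t<\eta/(\rho c_J)$ and $k\in\mathbb R$. Writing $\bs1_S$ for the indicator vector of $S$, the function $u\mapsto\pi(0,u\bs1_S)$ has value $\alpha$ and derivative zero at $u=t$. Any pair $(t,k)$ in this range that solves these two equations gives the optimal test.
\item[(b)] If $J\to\infty$ and $c_J\to c\in(0,\infty)$, then $\Pi^*\to\Phi\{\Delta^*(c)-z\}$ and $\Pi_*\to\Phi\{\Delta_*(c)-z\}$, where
\begin{align}
\Delta^*(c)^2&=\min_{t\ge0}\left\{\frac{(\eta-\rho ct)^2}{\omega^2}+c^2(e^{t^2}-1)\right\},\label{up}\\
\Delta_*(c)&=\sup_{\chi\text{ bounded, odd}}\Delta(\chi),\qquad
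\Delta(\chi)=\frac{\eta-2\rho c\|F_\chi\|_\infty}{V(\chi)^{1/2}}.\label{low}
\end{align}
\item[(c)] For $0<c<\infty$, we have $\eta<\Delta_*(c)\le\Delta^*(c)<\eta/\omega$. If $c_J\to0$, both $\Pi^*$ and $\Pi_*$ converge to the fully pooled power $\Phi(\eta/\omega-z)$. If $c_J\to\infty$, both converge to $\rct(\eta)$.
\end{description}
\end{prop}

The sum in \eqref{es} is an elementary symmetric polynomial and can be evaluated in $O(Js)$ operations. A change of regime at $s\asymp\sqrt J$ is known for estimation rates \cite{cl04,cct17}. Parts (b) and (c) give the exact power throughout that transition. The product priors and exponential statistics in the proof come from sparse signal detection \cite{is03}, and \eqref{low} is a smoothed analogue of Hampel's trade-off between variance and worst-case bias \cite{h74}.

\subsection{Connections with Other Methods}

A penalized method estimates $b_j$ by shrinking $G_j$ toward zero and removes the estimated bias from $U$. This gives $T_\chi$, where $\chi(G_j)$ is the amount of shrinkage. Call $\chi$ a \emph{shrinkage rule} if it is bounded and odd with $0\le\chi(y)\le y$ for $y\ge0$. The lasso and stratum-wise test-then-pool are examples. So is the adaptive lasso used by GC-VS, for which $\chi(y)=\min(y,\lambda/y)$ for $y>0$ at a fixed penalty $\lambda$.

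\begin{prop}
In the setting of Proposition 4(b), fix a bounded odd $\chi$, and reject when $T_\chi$ exceeds the smallest valid critical value. The infimum of the power over $d\ge\eta$ and $\bs b\in\Gamma$ converges to $\Phi\{\Delta(\chi)-z\}$.
\begin{description}
\item[(a)] Some shrinkage rule makes this limit exceed $\rct(\eta)$ if and only if $c<\sqrt e\,\rho\eta/2$.
\item[(b)] For every $c\in(0,\infty)$, the rule $\chi(y)=\epsilon\sin(uy)$ makes it exceed $\rct(\eta)$ if $u>2c/(\rho\eta)$ and $\epsilon>0$ is small enough.
\end{description}
\end{prop}

Beyond the threshold in (a), a guaranteed gain is still available, but no fixed shrinkage rule delivers it. An oscillating rule succeeds because its mean $F_\chi$ can be uniformly small relative to its slope at zero.

The union method \cite{k22} rejects only if the oracle test rejects for every $S\in\cS$. It is valid, but under \eqref{bal} it subtracts from $U$ the sum of the $s$ largest $G_j$, multiplied by $\rho J^{-1/2}$. When $c_J\to c\in(0,\infty)$, the $s$th largest $G_j$ diverges in probability. The power of the union method at $(\eta,\bs0)$ therefore tends to zero, whereas that of \eqref{es} stays above $\rct(\eta)$.

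\section{Numerical Illustration}

Consider 1:1 randomization and an external group as large as the RCT, as in \cite{z26}. With balanced strata, a common variance and a constant treatment effect, $\rho^2=1/3$. We take $\alpha=0.025$ and $\eta=2.8$, so that GC-RCT has power 0.80. Table 1 evaluates \eqref{up}. The entries are limits as $J\to\infty$ and are not simulation results.

\begin{table}[htbp]
\caption{Limiting power of the optimal valid test when all strata are exchangeable.}
\begin{center}
\begin{tabular}{lcccccc}
\hline\hline
$c=\lim s/\sqrt J$&0&0.25&0.5&1&2&$\infty$\\
\hline
Minimizing $t$&--&1.37&1.15&0.89&0.62&--\\
$\Delta^*(c)$&3.43&3.24&3.13&3.01&2.90&2.80\\
Power&0.93&0.90&0.88&0.85&0.83&0.80\\
\hline
\end{tabular}
\end{center}
\end{table}

For guaranteed power, the rule $\chi(y)=re^{u^2/2}\sin(uy)$ has $\|F_\chi\|_\infty=r$ and $V(\chi)=1-2\rho^2ru+\rho^2r^2\sinh(u^2)$. At $c=0.25$, the choice $(r,u)=(0.6,1)$ gives $\Delta(\chi)=3.05$. The limiting power is then at least 0.86, whatever the biases in the non-exchangeable strata. GC-RCT would need about 19\% more randomized patients to match it.

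\section{Discussion}

Unknown null interactions can increase power without inflating type I error, and no bound on the local size of the other interactions is needed. What is needed is assumption \eqref{pe} with a family $\cS$ that excludes a drift in the direction $\bs v$. Under a correct generalized linear model, this is a common shift of all external controls on the link scale. The assumption is most plausible when discrepancies arise in a few sites or subgroups, and least plausible under a general time trend. It must be justified in advance, since allowing all interactions to be non-null gives $\kappa=1$.

The results have limitations. GC-SM is optimized for the design effect and fixed interactions. It may lose power elsewhere, in particular against interactions too small to be selected; the first test in Proposition 2(b) protects against those. Under misspecified trial models, we prove validity and the stated power, but not optimality among all tests. The gain in Proposition 3(b) can be small, as Proposition 4(c) shows. The limits in Propositions 4 and 5 let $n\to\infty$ before $J\to\infty$. We have not studied joint growth of $n$ and $J$, or finite-sample performance.

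\section*{Appendix A: Proofs}

A distribution is $M$-regular if $A=0$ when $Z=0$, $A$ is independent of $\bs X$ given $Z=1$, and the following conditions hold.
\begin{itemize}
\item $|Y|\le M$ and $\|\bs B\|\le M$.
\item Each of the three groups has probability at least $1/M$. In each group, $\epn(\bs B\bs B')\succeq\mathbf I/M$ and the population estimating equation has a solution of norm at most $M$.
\item $\mu_0$ and $\mu_1$ lie in the domain of $g$, at distance at least $1/M$ from its boundary, and $\Sigma\succeq\mathbf I/M$.
\end{itemize}
The class $\cP_M$ consists of the $M$-regular distributions satisfying \eqref{pe}. Estimators are defined arbitrarily when they do not exist. To avoid measurability questions, $\widetilde\Sigma$ is rounded to multiples of $1/n$.

The working log-likelihoods are concave. Near the population solutions, their derivatives up to third order are bounded and their expected Hessians are nonsingular, uniformly over $\cP_M$. Taylor expansion and the Lindeberg theorem therefore apply along every sequence in $\cP_M$. Hence $\widehat{\bs\theta}$ is uniformly asymptotically linear and normal, and $\widetilde\Sigma$ is uniformly consistent.

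Let $p_a=\pr(Z=1,A=a)$, $H_a=\epn\{\dot h(\bs B'\bs\beta_a)\bs B\bs B'|Z=1\}$ and $\varepsilon_a=ZI(A=a)\{Y-h(\bs B'\bs\beta_a)\}/p_a$. Since $\epn\{\dot h(\bs B'\bs\beta_a)\bs B|Z=1\}=H_a\bs e$, the influence functions of $\widehat{\bs\beta}_a$ and $\widehat\mu_a$ are
\begin{equation}\tag{A.1}
H_a^{-1}\bs B\varepsilon_a\qquad\text{and}\qquad\varepsilon_a+Z\{h(\bs B'\bs\beta_a)-\mu_a\}/\pr(Z=1).
\end{equation}
That of $\widehat{\bs\beta}_{\mathrm{EC}}$ is analogous to the first and vanishes when $Z=1$. These determine the bounded influence function $\bs\psi$ of $\widehat{\bs\theta}$, and $\Sigma=\var(\bs\psi)$. If the control mean is correct, then $\epn(\varepsilon_0|Z,A,\bs X)=0$, and (A.1) gives $\bs v=\dot g(\mu_0)H_0^{-1}\epn(\bs B\varepsilon_0^2)$. This is \eqref{v}.

Below, $[x]$ denotes the unit mass at $x$.

\subsection*{Proof of Proposition 1}

By an affine transformation, take $\Sigma=\mathbf I$ and $\bs a=\bs0$. In this proof $\phi$ is the multivariate standard normal density. Let $C=\bigcup_iC_i$. For a finite measure $\Lambda$ on $C$, put
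$$
\phi_\Lambda(\bs y)=\int\phi(\bs y-\bs\vartheta)\,d\Lambda(\bs\vartheta),\qquad
\mathcal L(\Lambda)=\alpha\Lambda(C)+\int(\phi-\phi_\Lambda)_+ .
$$
Every level-$\alpha$ test $\varphi$ satisfies
\begin{equation}\tag{A.2}
\int\varphi\phi\le\alpha\Lambda(C)+\int\varphi(\phi-\phi_\Lambda)\le\mathcal L(\Lambda).
\end{equation}

\subsubsection*{Part (a)}

\emph{Existence and uniqueness.} A minimizing sequence for $\mathcal L$ has bounded mass, so a subsequence converges vaguely to a measure $\Lambda$ on the closed set $C$. The mixture densities converge pointwise. By dominated convergence and lower semicontinuity of the mass, $\Lambda$ minimizes $\mathcal L$.

Let $\Lambda$ be any minimizer. The function $\phi-\phi_\Lambda$ is real analytic. It is not identically zero, because that would force $\Lambda=[\bs0]$ by Fourier uniqueness. Its zero set is therefore Lebesgue-null. Let $\mathcal R=\{\phi_\Lambda<\phi\}$ and $\pi(\bs\vartheta)=\pr_{\bs\vartheta}(\mathcal R)$.

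Differentiating $\mathcal L(\Lambda+\epsilon[\bs\vartheta])$ at $\epsilon=0+$ gives $\pi(\bs\vartheta)\le\alpha$ for all $\bs\vartheta\in C$. In particular $\Lambda\ne0$. Differentiating $\mathcal L\{(1+\epsilon)\Lambda\}$ at $\epsilon=0$ gives $\int(\alpha-\pi)\,d\Lambda=0$. By continuity, $\pi=\alpha$ on the support of $\Lambda$. The indicator of $\mathcal R$ thus gives equality throughout (A.2) and is most powerful. Any other most powerful test gives equality in the second inequality, and so agrees with it almost everywhere.

\emph{One support point per set.} The region
$$
\mathcal R=\left\{\bs y:\int\exp(\bs x'\bs y-\|\bs x\|^2/2)\,d\Lambda(\bs x)<1\right\}
$$
is convex. Convolutions of log-concave functions are log-concave \cite{p73}, so $\pi$ is log-concave.

Suppose some $C_i$ contains two support points, $\bs\vartheta$ and $\bs\vartheta+\bs u$, with $\bs u\ne\bs0$. On the segment between them, $\pi\ge\alpha$ by log-concavity and $\pi\le\alpha$ by convexity of $C_i$. As $\pi$ is real analytic, $\pi(\bs\vartheta+t\bs u)=\alpha$ for every real $t$.

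Choose $r$ with $\pr\{\|N(\bs0,\mathbf I)\|>r\}<\alpha$. For each $t$, the region $\mathcal R$ must then contain a point $\bs y_t$ within distance $r$ of $\bs\vartheta+t\bs u$. If $\bs x'\bs u>0$, then $\exp(\bs x'\bs y_t)\to\infty$ as $t\to\infty$. Since $\bs y_t\in\mathcal R$, Fatou's lemma gives $\Lambda(\bs x'\bs u>0)=0$. Letting $t\to-\infty$ gives $\Lambda(\bs x'\bs u<0)=0$. So every support point is orthogonal to $\bs u$. But $\bs u$ is a difference of support points, so $\bs u=\bs0$, a contradiction.

Hence $\Lambda$ has at most one support point in each $C_i$. Absorbing constants into the weights gives \eqref{sm} and \eqref{kkt}.

\subsubsection*{Part (b)}

A region \eqref{sm} equals $\{\phi_\Lambda<\phi\}$ for a measure $\Lambda$ on those $\bs\vartheta_i$ with $w_i>0$. It is convex, so its power function is log-concave. Under \eqref{kkt}, it has level $\alpha$ and gives equality in (A.2). \qed

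\subsection*{Proof of Proposition 2}

Let $\tau=\tau(\Sigma_1,\Sigma_2)$ be the total variation distance between $N(\bs0,\Sigma_1)$ and $N(\bs0,\Sigma_2)$. If $\varphi$ is valid for $\Sigma_1$, then $\alpha\varphi/(\alpha+\tau)$ is valid for $\Sigma_2$, and the two power functions differ by at most $\tau+\tau/\alpha$. Thus $\Pi^*$ and $\Pi_*$ are continuous in $\Sigma$.

\subsubsection*{Part (a)}

Take any sequence $P_n\in\cP_M$. Passing to a subsequence, assume $\Sigma(P_n)\to\Sigma$. Weak convergence to a nonsingular normal law is uniform over measurable convex sets \cite{r62}. Given the first $m_n$ observations, the rejection region is a fixed convex set, and so are its translates. The conditional rejection probability therefore differs by $o_p(1)$ from the probability of that region under $N(\sqrt n\,\bs\theta_{-K},\widetilde\Sigma_{-K})$.

A null interaction has $\widetilde\gamma_j=O_p(m_n^{-1/2})$, so $K\subset\cJ(P_n)$ with probability tending to one. On this event, the support of $\bs\gamma_{-K}$ lies in a member of $\cS_K$. If $\delta(P_n)\le0$, the Gaussian probability is then at most $\alpha$. This proves uniform validity.

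If $\bs\gamma$ is fixed and $\sqrt n\,\delta\to\eta$, then $\pr(K=\cJ)\to1$ and $\sqrt n\,\bs\theta_{-\cJ}\to(\eta,\bs0)$. The Gaussian probability is $\Pi^*(\widetilde\Sigma_{-\cJ},\cS_{\cJ})+o_p(1)$, and continuity gives the limit. It is at least $\rct(\eta)$ because the GC-RCT test is valid.

\subsubsection*{Part (b)}

Split the sample as before, without selection. Let $r_n(M)\to0$ be the supremum over $\cP_M$ of the Prokhorov distance between the law of $\sqrt n(\widehat{\bs\theta}-\bs\theta)$ and $N\{\bs0,\Sigma(P)\}$. By a diagonal argument, choose $\epsilon_n\to0$ with $r_n(M)/\epsilon_n\to0$ for every $M$. Let $\bs W_n$ be $\sqrt n\,\widehat{\bs\theta}$ plus independent $N(\bs0,\epsilon_n^2\mathbf I)$ noise.

Two laws at Prokhorov distance below $r$ can be coupled to within $r$, except with probability $r$ \cite{s65}. After the noise is added, their total variation distance is at most $r+r/\epsilon_n$. So the law of $\bs W_n$ is within $o(1)$ of $N\{\sqrt n\,\bs\theta,\Sigma(P)\}$ in total variation, uniformly over $\cP_M$. The conditioning argument of Part (a) now applies to any test that is valid for $(\widetilde\Sigma,\cS)$, when it is evaluated at $\bs W_n$.

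For the first claim, choose such a test with guaranteed power at least $\Pi_*(\widetilde\Sigma,\cS)-1/n$. For the second, choose $\alpha\varphi/\{\alpha+\tau(\Sigma,\widetilde\Sigma)\}$, where $\varphi$ is the given test.

\subsubsection*{Part (c)}

For small $\bs u$, let $dP^{\bs u}=(1+\bs u'\bs\psi)\,dP_0$. By (A.1) and the correctness of both means, $\epn(\bs\psi|Z=1,\bs X,A)$ does not depend on $A$. Randomization therefore holds under $P^{\bs u}$, and by continuity $P^{\bs u}$ is $2M$-regular.

The map $\bs u\mapsto\bs\theta(P^{\bs u})$ is smooth by the implicit function theorem, with derivative $\epn(\bs\psi\bs\psi')=\Sigma$ at zero. We may thus index the family by $\bs\theta$. Its information matrix at $P_0$ is $\Sigma^{-1}$, and its local experiments at $\bs\theta(P_0)+(d,\bs b)/\sqrt n$ converge to $N\{(d,\bs b),\Sigma\}$.

On bounded sets of local parameters, the Hellinger distance between the $n$-fold product laws is at most a constant times the distance between the parameters. Local power functions are therefore equicontinuous, and every subsequence has a further subsequence that converges pointwise. A pointwise limit of power functions is a power function in a dominated limit experiment \cite[Theorem 15.1]{v98}. For a uniformly valid sequence, this limit is at most $\alpha$ on each $C_S$ with $\cJ\subset S$, because the corresponding distributions belong to $\cP_{2M}$. This proves the claim for $\bs\gamma=\bs0$.

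For general $\cJ$, write $\bs W_1=\bs W_{-\cJ}$, and choose a matrix $L$ so that $\bs W_2=\bs G_{\cJ}-L\bs W_1$ is independent of $\bs W_1$. The mean of $\bs G_{\cJ}$ is unrestricted on the sets $C_S$ above. We can therefore hold the mean of $\bs W_2$ at its value under $(\eta,\bs0)$, while the mean of $\bs W_1$ ranges over the null hypothesis for $\cS_{\cJ}$. Averaging the limit test over this fixed law of $\bs W_2$ gives a valid test for $(\Sigma_{-\cJ},\cS_{\cJ})$ with the same power at $(\eta,\bs0)$. That power is at most $\Pi^*(\Sigma_{-\cJ},\cS_{\cJ})$. \qed

\subsection*{Proof of Proposition 3}

Rescale so that $\sigma=1$. Then $\bs R=\bs G-\bs vT$ is independent of $T$ and has law $N(\bs b-d\bs v,\Omega)$ with $\Omega$ positive definite. Note that $\kappa=1$ if and only if $\bs v\in\Gamma$, and $\kappa\le2$ if and only if $\bs v\in\Gamma-\Gamma$. Both sets are finite unions of subspaces.

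\subsubsection*{Parts (a) and (b)}

\emph{Necessity.} If $\kappa\le2$, write $\eta\bs v=\bs b_1-\bs b_0$ with $\bs b_0,\bs b_1\in\Gamma$. If $\kappa=1$, take $\bs b_1=\bs0$. The law of $\bs R$ is the same at $(0,\bs b_0)$ and $(\eta,\bs b_1)$. By the Neyman--Pearson lemma, every valid test has $\pi(\eta,\bs b_1)\le\rct(\eta)$.

\emph{Sufficiency.} Suppose $\kappa\ge3$, and let $r=\dist(\bs v,\Gamma-\Gamma)>0$. For $\bs b\in\Gamma$,
\begin{equation}\tag{A.3}
r|d|\le\dist(\bs b-d\bs v,\Gamma)\le\|\bs v\||d|.
\end{equation}
Let $F_0$ be a Lipschitz function with values in $[-2,2]$, equal to $-2$ within distance $r\eta/2$ of $\Gamma$ and to $2$ at distance $r\eta$ or more.

We first approximate $F_0$ by the mean of a bounded statistic. Take a function $q$ with integral one whose Fourier transform is real, even, smooth and compactly supported. After rescaling $q$ to concentrate near zero, $\|F_0*q-F_0\|_\infty\le1$. Define $q_1$ by $\widehat q_1(\bs u)=\widehat q(\bs u)\exp(\bs u'\Omega\bs u/2)$. Then $q_1$ is real and integrable with integral one, and its convolution with $N(\bs0,\Omega)$ is $q$.

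Put $\chi=F_0*q_1$, $F=F_0*q$ and $d_0=r\eta/(2\|\bs v\|)$. Then $|\chi|\le L_0$ for some constant $L_0$, and $\epn\chi(\bs R)=F(\bs b-d\bs v)$. By (A.3), this mean is at most $-1$ for $|d|\le d_0$ and at least $1$ for $d\ge\eta$. Since $q_1$ is integrable with integral one, there is also an $L_1$ such that $\chi\ge1$ at all points at distance at least $L_1$ from $\Gamma$.

Consider the test that rejects when $T+\epsilon\chi(\bs R)>z$, where $0<\epsilon\le\min(1,d_0/L_0)$. Uniformly in $(d,\bs b)$,
\begin{equation}\tag{A.4}
\pi(d,\bs b)=\epn\Phi\{d-z+\epsilon\chi(\bs R)\}=\rct(d)+\epsilon\phi(d-z)F(\bs b-d\bs v)+O(\epsilon^2).
\end{equation}
For $d\le-d_0$, the first expression is at most $\alpha$. For $-d_0\le d\le0$, the second is at most $\alpha$ when $\epsilon$ is small. So the test is valid for small $\epsilon$.

For large $d$, (A.3) gives $p(d):=\sup_{\bs b\in\Gamma}\pr\{\chi(\bs R)<1\}\le e^{-c_1d^2}$ with $c_1>0$. If $x=d-z\ge L_0$, then
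$$
\pi(d,\bs b)-\rct(d)\ge\epsilon\big[\{1-p(d)\}\phi(x+1)-p(d)L_0\phi(x-L_0)\big].
$$
The ratio $\phi(x-L_0)/\phi(x+1)$ grows only exponentially in $d$. The bracket is therefore positive for all $d\ge d_1$, for some $d_1>\eta$ that does not depend on $\epsilon$. On $[\eta,d_1]$, (A.4) gives a gain bounded away from zero once $\epsilon$ is small and fixed. This proves both assertions of (b).

If $\kappa\ge2$, repeat the construction with $r=\dist(\bs v,\Gamma)>0$. The upper bound in (A.3) still holds on $\Gamma$, which gives validity. The lower bound holds at $\bs b=\bs0$, which gives a gain at $(\eta,\bs0)$.

\subsubsection*{Part (c)}

If $\kappa=\infty$, some $j\in\mathcal D$ lies in no member of $\cS$. Then $T-v_jG_j/\var(G_j)$ has mean $d$ on $\Gamma$ and variance below one. Its $z$-test is strictly more powerful for all $d>0$.

Suppose $\kappa<\infty$, and let $\varphi$ be valid with $\pi\ge\rct$ for $d>0$ and $\bs b\in\Gamma$. By continuity, $\pi(0,\bs b)=\alpha$ on $\Gamma$. For each $j\in\mathcal D$ the $j$th coordinate axis lies in $\Gamma$, so $\partial\pi/\partial b_j=0$ at the origin. Also $\partial\pi/\partial d\ge\phi(z)$ there. The score in the direction $(1,\bs v)$ is $T$, so at the origin $\epn(\varphi T)\ge\phi(z)$ and $\epn\varphi=\alpha$. Hence
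$$
\epn[\{I(T>z)-\varphi\}(T-z)]\le0.
$$
The integrand is nonnegative, so $\varphi=I(T>z)$ almost everywhere and no strict gain occurs. \qed

\subsection*{Proof of Proposition 4}

\subsubsection*{Part (a)}

The functional $\mathcal L$ in the proof of Proposition 1 is convex and invariant under permutations of the strata. Averaging gives an invariant minimizer. A support point in $C_S$ is the only one there, so it is fixed by all permutations that preserve $S$. It thus equals $(d_*,t\bs1_S)$ with $d_*\le0$, and the minimizer is uniform on its orbit. The optimal test is therefore \eqref{es}, with the coefficient of $U$ replaced by $\lambda=(\eta-d_*-\rho c_Jt)/\omega^2$.

The support point maximizes $\pi$ over $C_S$, with value $\alpha$. If $\lambda<0$, then $\pi\to1$ as $d\to-\infty$, which is impossible. If $\lambda=0$, then $t>0$ and $\pi$ is strictly decreasing in each $b_j$, so it has no maximizer on $C_S$. Hence $\lambda>0$. Then $\pi$ is strictly increasing in $d$, so $d_*=0$. If $t\le0$, then $\pi$ is strictly increasing in each $b_j$, which is again impossible. Thus $0<t<\eta/(\rho c_J)$, and the two equations hold at the maximizer.

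Conversely, suppose $(t,k)$ solves the two equations. By symmetry, all derivatives $\partial\pi/\partial b_j$, $j\in S$, vanish at $(0,t\bs1_S)$. Log-concavity and monotonicity in $d$ make this point a maximizer over $C_S$. Proposition 1(b) applies.

\subsubsection*{Part (b)}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\phi)$, and let $\iota(y)=y$. We can write $G_j=b_j+\xi_j$ and $T=d+\omega\zeta-\rho J^{-1/2}\sum_j\xi_j$, with $\zeta,\xi_1,\dots,\xi_J$ independent standard normal.

\emph{Step 1: attainable power.} Let $\chi$ be bounded with $F_\chi(0)=0$. Then
$$
T_\chi-d-\rho J^{-1/2}\sum_jF_\chi(b_j)=\omega\zeta-\rho J^{-1/2}\sum_j\{\xi_j-\chi(\xi_j)\}+r_J,
$$
where $r_J=\rho J^{-1/2}\sum_{b_j\ne0}\{\chi(G_j)-\chi(\xi_j)-F_\chi(b_j)\}$. This remainder has mean zero and variance at most $4\|\chi\|_\infty^2s/J\to0$. The left side therefore converges to $N\{0,V(\chi)\}$, uniformly in $d$ and $\bs b\in\Gamma$.

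The supremum and infimum of $J^{-1/2}\sum_jF_\chi(b_j)$ over $\Gamma$ are $c_J\sup F_\chi$ and $c_J\inf F_\chi$. So the smallest valid critical value converges to $\rho c\sup F_\chi+zV(\chi)^{1/2}$. The power at $(\eta,\bs0)$ converges to
\begin{equation}\tag{A.5}
\Phi\{(\eta-\rho c\sup F_\chi)V(\chi)^{-1/2}-z\}.
\end{equation}
For odd $\chi$, the guaranteed power converges to $\Phi\{\Delta(\chi)-z\}$. Hence $\liminf\Pi_*\ge\Phi\{\Delta_*(c)-z\}$.

Now let $t$ be the minimizer in \eqref{up}. It is positive because the objective has negative derivative at zero. Put $\lambda=(\eta-\rho ct)/\omega^2$ and $r=e^{-t^2}/t$. The first-order condition is $\lambda\rho r=c$. Take $\chi(y)=y-r(e^{ty-t^2/2}-1)$. Then $F_\chi(x)=x-r(e^{tx}-1)$ is maximized at $x=t$, and
$$
V(\chi)=\omega^2+\rho^2r^2(e^{t^2}-1),\qquad\eta-\rho c\sup F_\chi=\lambda V(\chi),\qquad\Delta^*(c)^2=\lambda^2V(\chi).
$$
For this $\chi$, (A.5) equals $\Phi\{\Delta^*(c)-z\}$.

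As $\chi$ is unbounded, we approximate it. It is concave and tends to $-\infty$ at both ends, so $\chi_N=\max(\chi,-N)$ is bounded and converges to $\chi$ in $L^2(\phi)$. The functions $F_{\chi_N}$ decrease to $F_\chi$, uniformly on compact sets by Dini's theorem. For $N\ge1$, they are all negative outside one compact set, since $F_{\chi_1}\to-1$ at infinity. Thus $\sup F_{\chi_N}\to\sup F_\chi$. Applying (A.5) to $\chi_N-F_{\chi_N}(0)$ and letting $N\to\infty$ gives $\liminf\Pi^*\ge\Phi\{\Delta^*(c)-z\}$.

\emph{Step 2: a bound for all tests.} Let $\nu_0,\nu_1$ be probability measures on $\mathbb R$ with $(\nu_0-\nu_1)*\phi=f\phi$ for some $f\in L^2(\phi)$. Fix $0<\bar c<c$ and put $p=\bar c/\sqrt J$. Under the mixture $Q_i$, $i=0,1$, let $d=i\eta$ and draw the $b_j$ independently from $(1-p)[0]+p\nu_i$. Since $s\to\infty$ and $Jp/s\to\bar c/c<1$, we have $\bs b\in\Gamma$ with probability tending to one. Valid tests $\varphi_J$ thus satisfy $\limsup\epn_{Q_0}\varphi_J\le\alpha$. We claim that
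\begin{equation}\tag{A.6}
\limsup\epn_{Q_1}\varphi_J\le\Phi(D-z),\qquad D^2=\frac{(\eta-\rho\bar c\langle\iota,f\rangle)^2}{\omega^2}+\bar c^2\|f\|^2.
\end{equation}

Let $\iota_J(y)=yI(|y|\le J^{1/8})$ and $U_J=T+\rho J^{-1/2}\sum_j\iota_J(G_j)$. Observing $(U_J,\bs G)$ is equivalent to observing $(T,\bs G)$. Under either mixture,
$$
\epn\{\iota_J(G_j)-\xi_j\}^2\le\epn\{\xi^2I(|\xi|>J^{1/8})\}+2p(1+J^{1/4})\to0.
$$
So $U_J=i\eta+\rho\bar c\,m_i+\omega\zeta+r_J'$, where $m_i=\int\iota_J\cdot(\nu_i*\phi)$ and $r_J'$ is a function of $(\bs b,\bs\xi)$ that tends to zero in mean square. Because $\zeta$ is independent of $(\bs b,\bs\xi)$, the law of $(U_J,\bs G)$ is within total variation distance $\epn|r_J'|/\omega\to0$ of
$$
N(i\eta+\rho\bar c\,m_i,\omega^2)\otimes q_i^{\otimes J},\qquad q_i=(1-p)\phi+p\,\nu_i*\phi.
$$
The two normal means differ by $\eta-\rho\bar c\langle\iota_J,f\rangle\to\eta-\rho\bar c\langle\iota,f\rangle$.

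For the second factor, write $q_0/q_1=1+\ell$, where $\ell=pf\phi/q_1$ has mean zero under $q_1$. Since $q_1\ge(1-p)\phi$ and $q_1\to\phi$ pointwise, dominated convergence gives $J\int\ell^2q_1\to\bar c^2\|f\|^2$. For every $\epsilon>0$,
$$
J\int_{|\ell|>\epsilon}\ell^2q_1\le\frac{\bar c^2}{1-p}\int_{p|f|>\epsilon(1-p)}f^2\phi\to0.
$$
This is the Lindeberg condition. It gives asymptotic normality of $\sum_j\ell(G_j)$, together with $\max_j|\ell(G_j)|\to0$ and $\sum_j\ell(G_j)^2\to\bar c^2\|f\|^2$ in probability. Expanding $\log(1+\ell)$ shows that the log-likelihood ratio of product law $0$ to product law $1$ converges to $N(-D^2/2,D^2)$ under the latter. Le Cam's first and third lemmas \cite[Chapter 6]{v98} and the Neyman--Pearson lemma yield (A.6).

Take $\nu_0=[t]$ and $\nu_1=[0]$. Then $f(y)=e^{ty-t^2/2}-1$, $\langle\iota,f\rangle=t$ and $\|f\|^2=e^{t^2}-1$. Letting $\bar c\uparrow c$ gives $\limsup\Pi^*\le\Phi\{\Delta^*(c)-z\}$.

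\emph{Step 3: least favorable mixtures for $\Pi_*$.} Write $\Delta_*=\Delta_*(c)\in[\eta,\eta/\omega]$. Let $C_0$ be the space of continuous functions vanishing at infinity. On triples $(x,u,F)$ with $x\in\mathbb R$, $u\in L^2(\phi)$ odd and $F\in C_0$, define the norm
$$
\mathcal N(x,u,F)=\Delta_*(\omega^2x^2+\rho^2\|u\|^2)^{1/2}+2\rho c\|F\|_\infty.
$$
Consider the subspace of triples $(x,x\iota-\chi,F_\chi)$ with $\chi\in C_0$ odd. On it, the linear functional $\eta x$ is at most $\mathcal N$. This is trivial for $x\le0$, and for $x>0$ it is the inequality $\Delta(\chi/x)\le\Delta_*$.

By the Hahn--Banach and Riesz theorems, the functional has an extension
$$
a_0x+\rho c\langle f,u\rangle+2\rho c\int F\,d\nu,
$$
where $f$ is odd, $a_0^2/\omega^2+c^2\|f\|^2\le\Delta_*^2$, and $\nu$ is a signed measure with $|\nu|(\mathbb R)\le1$. Setting $\chi=0$ gives $a_0=\eta-\rho c\langle\iota,f\rangle$. Setting $x=0$ gives $\langle f,\chi\rangle=2\int F_\chi\,d\nu$ for all odd $\chi\in C_0$.

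Let $\nu_0$ be the positive part of $\nu$, plus the reflection of its negative part, plus enough mass at zero to make a probability measure. Let $\nu_1$ be the reflection of $\nu_0$. Since $F_\chi$ is odd,
$$
\int\chi f\phi=\int F_\chi\,d(\nu_0-\nu_1)=\int\chi\cdot\{(\nu_0-\nu_1)*\phi\}.
$$
Both $f\phi$ and $(\nu_0-\nu_1)*\phi$ are odd and integrable, so they agree almost everywhere. The guaranteed power of $\varphi_J$ is at most $\epn_{Q_1}\varphi_J+o(1)$. Applying (A.6) and letting $\bar c\uparrow c$ gives $\limsup\Pi_*\le\Phi(\Delta_*-z)$.

\subsubsection*{Part (c)}

For bounded odd $\chi$,
$$
V(\chi)=1-2\rho^2\langle\iota,\chi\rangle+\rho^2\|\chi\|^2\ge(1-\rho^2\langle\iota,\chi\rangle)^2.
$$
It follows that $\Delta(\chi)>\eta$ implies
\begin{equation}\tag{A.7}
\rho\eta\langle\iota,\chi\rangle>2c\|F_\chi\|_\infty.
\end{equation}
Conversely, (A.7) makes the derivative of $\Delta(\epsilon\chi)$ positive at $\epsilon=0+$, so $\Delta(\epsilon\chi)>\eta$ for small $\epsilon>0$.

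For $\chi(y)=\sin(uy)$, we have $\|F_\chi\|_\infty=e^{-u^2/2}$ and $\langle\iota,\chi\rangle=ue^{-u^2/2}$. So (A.7) holds for $u>2c/(\rho\eta)$, and $\Delta_*(c)>\eta$. The inequality $\Delta_*\le\Delta^*$ follows from $\Pi_*\le\Pi^*$. Finally, $\Delta^*<\eta/\omega$ because $t=0$ does not minimize \eqref{up}.

Both $\Pi^*$ and $\Pi_*$ are nonincreasing in $s$ and lie between $\rct(\eta)$ and $\Phi(\eta/\omega-z)$. Taking $\chi$ close to $\iota$ shows that $\Delta_*(c)\to\eta/\omega$ as $c\to0$. Taking $t=\rho\eta/c$ shows that $\Delta^*(c)\to\eta$ as $c\to\infty$. The two remaining limits follow from Part (b) by comparison with $s=\lfloor c\sqrt J\rfloor$. \qed

\subsection*{Proof of Proposition 5}

The limiting power was obtained in Step 1 above, and Part (b) was proved after (A.7). For Part (a), note that an odd $\chi$ satisfies $F_\chi(x)=e^{-x^2/2}\epn\{\chi(\xi)\sinh(x\xi)\}$. For a shrinkage rule, this gives $\|F_\chi\|_\infty\ge F_\chi(1)\ge e^{-1/2}\langle\iota,\chi\rangle\ge0$. Thus (A.7) fails if $c\ge\sqrt e\,\rho\eta/2$.

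For the shrinkage rule $\chi(y)=yI(|y|\le u)$, the same identity gives
$$
\|F_\chi\|_\infty/\langle\iota,\chi\rangle\le\sup_{x\ge0}\,xe^{ux-x^2/2}\to e^{-1/2}\qquad\text{as }u\downarrow0.
$$
If $c<\sqrt e\,\rho\eta/2$, then (A.7) holds for small $u$. A small positive multiple of this $\chi$ is a shrinkage rule with $\Delta>\eta$. \qed

\end{document}
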